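# Momentum Locking and Loss of Global Convergence in Asynchronous Quasi-Newton MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton Markov Chain Monte Carlo methods are usually analyzed by treating the L-BFGS matrix as a smooth function of the position. In this study, we ask what the asynchronous stochastic L-BFGS algorithm simulates when the matrix is the one that its workers actually compute. We show that, under a curvature condition, the matrix locks onto the momentum as the step-size vanishes. The limit has a closed form that depends neither on the memory size nor on the delays. For a family of non-convex potentials, we determine the function that the algorithm minimizes at high friction; its minimizer can be the worst local minimum of the objective. Finally, for every fixed friction, memory size, and number of workers, we construct a smooth double-well potential on which the unmodified algorithm misses the global minimum. Its ergodic error stays bounded away from zero as the step-size and then the temperature vanish, even with exact gradients.

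## 1 Introduction

Tempered Langevin algorithms are among the few gradient methods with global guarantees for the problem
$$\theta^\star=\arg\min_{\theta\in\mathbb R^d}U(\theta),\tag{1}$$
where $U$ is smooth and possibly non-convex. They simulate a diffusion whose stationary density is proportional to $e^{-\beta U}$, and this density concentrates at $\theta^\star$ as $\beta$ grows (Hwang, 1980; Raginsky et al., 2017). Since they are slow on ill-conditioned problems, they are often combined with quasi-Newton preconditioners (Şimşekli et al., 2016; Leimkuhler et al., 2018; Wang et al., 2020).

Şimşekli et al. (2018) introduced such a method, called as-L-BFGS, in which asynchronous workers update a position and a momentum by using their own L-BFGS memories. For $N$ iterations, step-size $h$, and delays at most $l_{\max}$, they bound the ergodic error by
$$\mathcal O\Big(\frac1{Nh}+\max(1,l_{\max})h+\frac1\beta\Big).\tag{2}$$
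Their analysis assumes that the L-BFGS matrix is a regular function $H_t(\theta)$ of the position.

However, L-BFGS builds its matrix from the latest displacements, and in this algorithm a displacement is the matrix itself applied to the momentum. Moreover, the memory freezes wherever the curvature is too small. In this study, we ask what dynamics this feedback produces, and whether it still finds $\theta^\star$.

We first show that the feedback acts as an iterative linear solver, which drives the matrix to an explicit function of the position *and the momentum*. We then compute the low-temperature rate function at high friction for a non-convex family of potentials, and find that it differs from $U$. Lastly, we show that a frozen memory can raise an energy barrier in one direction only. This rules out a guarantee of the form (2) under smoothness and dissipativity alone, at any friction. To our knowledge, neither the limit nor the failure has been established before.

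We illustrate the results on a Gaussian model, and on a staircase of local minima which the algorithm climbs to the top.

## 2 Technical Background

**Preliminaries:** We write $X=(\theta,p)$ for the position and the momentum, $\mathcal E(X)=U(\theta)+\|p\|^2/2$, and $U^\star=U(\theta^\star)$. We assume $d\ge2$ and use exact gradients, so that no effect below is due to subsampling. For a symmetric matrix $H$, a friction $\gamma>0$, and an inverse temperature $\beta>0$, we define
$$\mathcal L_H=Hp\cdot\nabla_\theta-(H\nabla U+\gamma p)\cdot\nabla_p+\frac\gamma\beta\Delta_p .$$

**The L-BFGS algorithm:** A memory holds the last $M$ stored pairs $(s,y)$ of position and gradient differences. The matrix is obtained from $cI$ by applying
$$H\leftarrow\Big(I-\frac{sy^\top}{s^\top y}\Big)H\Big(I-\frac{ys^\top}{s^\top y}\Big)+\frac{ss^\top}{s^\top y}\tag{3}$$
to the pairs in order. We use the standard scaling $c=s^\top y/y^\top y$, computed from the newest pair (Nocedal & Wright, 2006). That pair satisfies the secant equation $Hy=s$. Under the cautious rule (Li & Fukushima, 2001), a pair is stored if and only if $s\neq0$ and $y^\top s\ge\epsilon\|s\|^2$. An empty memory gives $I/\epsilon$.

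**Asynchronous stochastic L-BFGS:** Starting from a fixed $X_0$, the algorithm iterates
$$\begin{aligned}\theta_{n+1}&=\theta_n+hH_np_{n-l_n},\\ p_{n+1}&=p_n-hH_n\nabla U(\theta_{n-l_n})-h\gamma p_{n-l_n}+\sqrt{2h\gamma/\beta}\,Z_{n+1},\end{aligned}\tag{4}$$
with independent standard Gaussian vectors $Z_n$. Here $H_n$ is the matrix of the active worker, and $X_{n-l_n}$ is the iterate that this worker last read. Each of the $W$ workers first reads $X_0$, and later reads the result of each of its own updates. After sending an update, it forms a pair from the last two positions that it used.

The order of the workers is deterministic, with $l_n\le l_{\max}$. We call it *cyclic* if they take turns. The substitution $(\theta,h,\gamma)\to(\sqrt\epsilon\,\theta,\,h/\sqrt\epsilon,\,\sqrt\epsilon\,\gamma)$ reduces any threshold to $\epsilon=1$, which we assume from now on.

The ergodic error is $\mathbb E\hat U_N-U^\star$, where $\hat U_N=\frac1N\sum_{n=1}^NU(\theta_n)$. A *limit law* is any weak limit point of $\frac1N\sum_{n=1}^N\mathrm{Law}(X_n)$ as $h\to0$ and $Nh\to\infty$, with all other parameters fixed. In this limit the first two terms of (2) vanish.

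**Position-dependent preconditioners:** For a matrix field $H(\theta)$, the Gibbs measure is invariant once a divergence term $\Gamma/\beta$ is added to the drift (Ma et al., 2015). Falk et al. (2026) prove convergence for time-dependent fields when this term is retained. The closest work to ours is that of Rensmeyer & Niggemann (2024). They observe that moving-average preconditioners collapse to functions of the position as $h\to0$, and that dropping $\Gamma$ in one dimension multiplies the stationary density by $1/H$. We follow their idea of letting the memory collapse. A bounded prefactor of that kind cannot change which minimum is selected as $\beta\to\infty$, whereas the effects that we find change the exponent.

## 3 The Momentum-Locked Dynamics

In this section, we describe the limit informally. For small $h$, the momentum $p$ and the Hessian $A$ are almost constant over many iterations. Let $v=A^{-1}p$. Up to a scalar, the newest displacement $s$ is an average of recent velocities $H_kp$. The secant equation $H_nAs=s$ then gives
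$$H_np-v=(I-H_nA)(s-v).$$
If $I-H_nA$ is a contraction, the velocities converge to $v$, and every memory fills with copies of the pair $(v,p)$. The resulting matrix is
$$\hat H(\theta,p)=\frac{p^\top v}{p^\top p}\Big(I-\frac{vp^\top}{p^\top v}\Big)\Big(I-\frac{pv^\top}{p^\top v}\Big)+\frac{vv^\top}{p^\top v},\qquad v=A(\theta)^{-1}p,\tag{5}$$
and we set $\hat H(\theta,0)=I$. The operator $\mathcal L_{\hat H}$ corresponds to
$$d\theta_t=A(\theta_t)^{-1}p_t\,dt,\qquad dp_t=-\big[\hat H(\theta_t,p_t)\nabla U(\theta_t)+\gamma p_t\big]dt+\sqrt{2\gamma/\beta}\,dB_t.\tag{6}$$

Hence the velocity receives the exact Newton preconditioner, even for $M=1$, but the force does not. Without friction and noise, (6) conserves $\mathcal E$ but in general not the phase-space volume. Systems with these two properties are known as mechanical models of Maxwell's demon (Zhang & Zhang, 1992).

## 4 Theoretical Analysis

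We first justify (5), then analyze high friction, and finally treat fixed friction. The supplementary document contains all the proofs.

**H1.** *$U$ is $C^2$, its Hessian is bounded and uniformly continuous, and $\theta^\top\nabla U(\theta)\ge c_0\|\theta\|^2-C_0$ for some $c_0,C_0>0$.*

**H2.** *One of the following holds.*

*(a) $mI\preceq\nabla^2U\preceq LI$ with $1\le m\le L<2m$. We then set $A=\nabla^2U$.*

*(b) $U(x,z)=V(x)+\|z\|^2/2$ on $\mathbb R\times\mathbb R^{d-1}$, with $\sup V''<2$ and $V''\ge1$ outside a bounded interval. We then set $a=\max(V'',1)$ and $A=\mathrm{diag}(a,1,\dots,1)$.*

Case (b) allows any finite number of wells.

**Theorem 1.** *Assume H1 and H2. For all $M,W,l_{\max},\gamma,\beta$, as $h\to0$ and $Nh\to\infty$,*
$$\frac1N\sum_{n=1}^N\mathbb E\big\|H_n-\hat H(\theta_n,p_n)\big\|\to0 .$$
*Limit laws exist. Each limit law $\mu$ satisfies $\mu(p=0)=0$ and $\int\mathcal L_{\hat H}f\,d\mu=0$ for all $f\in C_c^\infty$.*

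The condition $L<2m$ serves only to ensure $\|I-cA\|<1$. If a constant scaling $0<c<2/L$ is used, the same proof covers case (a) at any condition number, with $c$ as the first factor in (5).

At high friction, the force is averaged over the direction of the momentum. To describe the outcome, let $u\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$ and $w=a-(a-1)u$. For $a\ge1$, define
$$F(a)=\mathbb E\Big[w-2u+\frac{2u}w\Big],\qquad\text{which satisfies}\qquad1+\frac{d-1}{d+2}(a-1)\le F(a)\le a.\tag{7}$$
The *effective potential* $\Phi$ is given by
$$\Phi'(x)=F(a(x))\,V'(x),\qquad\min\Phi=0 .$$

**Theorem 2.** *Assume H1 and H2(b). Let $\beta\to\infty$ and $\gamma^2/\beta\to\infty$, and let $\mu_{\beta,\gamma}$ be any corresponding limit laws. Then, for every non-empty open interval $J$,*
$$\frac1\beta\log\mu_{\beta,\gamma}(x\in J)\to-\inf_J\Phi .$$

In other words, the algorithm runs at the local inverse temperature $\beta F(a(x))$, and it is colder where the curvature is larger. That a non-uniform temperature can reorder wells is classical (Landauer, 1975; Büttiker, 1987). Here the non-uniformity is produced by L-BFGS.

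The omission of $\Gamma$ is not the cause. Indeed, $\mathcal L_{A^{-1}}$ also omits $\Gamma$, but in the coordinates $(\int_0^xa,\,z)$ it is an ordinary kinetic Langevin generator. Its invariant density is proportional to $a(x)e^{-\beta\mathcal E}$, which selects $\theta^\star$.

We now turn to fixed friction, which is the regime of (2). Here we exploit the freezing of the memory. Let $d=2$ and $0<\delta\ll r\ll1$, and put
$$\delta_0=\frac\delta{2W},\qquad\eta=\frac{\delta_0^2}{100},\qquad I_1=[-1-3r,-1-2r],\qquad I_2=[-1-2\delta,-1-\delta].$$
We consider the potential
$$U(x,z)=V(x)+\tfrac12z^2+g(x)\chi(z),\tag{8}$$
where the three functions are smooth and satisfy the following conditions.

- $\chi$ is a fixed compactly supported function with $\chi(z)=z$ for $|z|\le1$.
- $g$ is supported in $[-1-4r,-1]$ and $\|g\|_{C^2}\le C_r\delta$. Near $I_1$, $g'=\delta$. Near $I_2$, $g''=\delta$ and $|g'|\le3\delta^2$.
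- $V(0)=V'(0)=0$. On $[-\frac32,\frac32]$, $V''=-1$ except for two upward bumps: one inside $I_1$ with maximum $1+\delta$, and one inside $I_2$ with maximum $1-\delta\delta_0$.
- On each side of $[-\frac32,\frac32]$, $V''$ rises from $-1$ to $1$ over a short interval and then stays at $1$. These intervals are placed so that the minima $x_L<0<x_R$ satisfy $V(x_L)=-3$ and $V(x_R)=-3-10\eta$.

The mechanism is as follows. A trajectory climbing from the left crosses $I_1$, where the workers learn a matrix with off-diagonal entry about $-\delta$. At $I_2$, the cautious test succeeds only above height $z\approx\delta_0$, in which case the entry is reset to about $0$. The memory is then frozen. The cheapest route to the saddle starts at height $z\approx\delta$ for the first matrix, and at $z\approx0$ for the second. Thus every trajectory leaves with a matrix that does not suit its height.

Let $B_L$ and $B_R$ be the phase-space balls of radius $\eta$ around the two minima with $p=0$. We say that the algorithm *visits* a ball when its last $W$ iterates lie in it. We measure time in units in which one iteration takes $h$. In the next two lemmas the order is cyclic, and we take $r$ small, then $\delta$ small, then $\beta$ large, and then $h$ small. The bounds hold conditionally on the whole past.

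**Lemma 1.** *After a visit to $B_L$, the probability of visiting $B_R$ within time $e^{\beta(3+20\eta)}$ is at most $1/2$.*

**Lemma 2.** *There is $T_0$, independent of $\beta$ and $h$, such that after a visit to $B_R$, the probability of visiting $B_L$ within time $T_0$ is at least $e^{-\beta(3+15\eta)}$.*

The shallower well is therefore the harder one to leave, which leads to our main result.

**Theorem 3.** *For every $\gamma>0$, $M\ge1$, and $W\ge1$, there is a $C^\infty$ potential on $\mathbb R^2$ with the following properties. It satisfies H1, it has exactly three critical points, all non-degenerate, and its global minimizer $\theta^\star$ is unique. For the cyclic order and any $X_0$, there are $\eta,C>0$ such that every limit law satisfies*
$$\mu\big(\|X-(\theta^\star,0)\|<\eta/2\big)\le Ce^{-5\eta\beta}$$
*for all large $\beta$. Moreover,*
$$\liminf_{\beta\to\infty}\ \liminf_{h\to0,\ Nh\to\infty}\ \big(\mathbb E\hat U_N-U^\star\big)\ge10\eta .$$

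Consequently, the last term of (2) cannot be replaced by any function of $\beta$ that tends to zero, even for a single worker. The theorem of Şimşekli et al. (2018) is conditional on its model of the matrices and on regularity assumptions for that model. Theorem 3 shows that smoothness and dissipativity of $U$ cannot replace these assumptions.

Our results have limitations. They are asymptotic in $h$, and the gap $10\eta$ is small. The non-convex potentials are built for the given threshold $\epsilon$ and have curvature comparable to it. We do not identify the limit outside H2, and we neither need nor claim uniqueness for (6).

## 5 Examples

**Gaussian model:** Let $V(x)=ax^2/2$ with $1<a<2$. The Hessian is constant, so a preconditioner determined by the Hessian would have $\Gamma=0$ and would be exact. Nevertheless, Theorem 2 gives $\Phi=F(a)V$ with $F(a)>1$. For $d=2$, writing $u=\cos^2\varphi$ gives $\mathbb E[u/w]=1/(1+\sqrt a)$, and hence
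$$F(a)=\frac{a-1}2+\frac2{1+\sqrt a}.$$
By (7), $F(a)\to a$ as $d\to\infty$. In high dimension, the tails of $x$ are thus those of curvature $a^2$ instead of $a$.

**A staircase of local minima:** Let $b^2=41/48$. Between consecutive minima, let $V'$ rise from $0$ to $b$ with slope $1$, fall to $-1$ with slope $-1$, and return to $0$ with slope $3/2$. We repeat this pattern $k$ times and continue with slope $1$ on both sides. Since $F(1)=1$ and $F(3/2)\ge9/8$, the increments over one period are
$$\Delta V=b^2-\tfrac12-\tfrac13=\tfrac1{48},\qquad\Delta\Phi=b^2-\tfrac12-\tfrac13F(\tfrac32)\le-\tfrac1{48}.$$
A fine mollification of $V$ satisfies H1 and H2(b), and changes these increments arbitrarily little. The functions $V$ and $\Phi$ have the same $k+1$ local minima, but they rank them in opposite orders. In the regime of Theorem 2, the algorithm therefore concentrates at the *highest* one. Its limiting ergodic error is at least $k/50$, although $\|\nabla^2U\|\le3/2$ for every $k$.

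## 6 Conclusion

We analyzed as-L-BFGS with the matrices that its workers compute. Under a curvature condition, these matrices lock onto the momentum, and at high friction the algorithm minimizes an explicit potential that differs from the objective. At any fixed friction, the cautious rule can make a local minimum more stable than the global one. Both effects survive exact gradients and vanishing step-sizes.

---

# Supplementary Document

The constants $c,C>0$ may change from line to line, and never depend on $h$ or $n$. Notation introduced inside a proof is local to it. Lemmas S1–S5 are stated and proved in Section 6.

## 1 Proof of Theorem 1

Limit laws exist by Lemma S2. Summing Lemma S3 gives
$$\frac1N\sum_{n=1}^N\mathbb E\,\mathcal L_{H_n}f(X_n)\to0\tag{S1}$$
for every smooth $f$ with bounded derivatives of orders one to three. Take $f=\rho\sqrt{\rho^2+\|p\|^2}$. Then $\|\nabla f\|\le\rho$ and $\Delta_pf\ge0$, while $\Delta_pf\ge c$ on $\{\|p\|\le\rho\}$. Hence
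$$\limsup\frac1N\sum_{n=1}^N\mathbb P(\|p_n\|\le\rho)\le C\rho.\tag{S2}$$
In particular, $\mu(p=0)=0$.

In case (b), fix $R_0$ such that $V''\ge1$ for $|x|\ge R_0-1$. Let $G_n$ be the event that

1. $\|p_n\|\ge1/R$, and $\|X_k\|\le R$ for $n-2T/h\le k\le n$;
2. $\|p_k-p_n\|\le\varepsilon$ for $n-2K\le k\le n$;
3. in case (b), $|x_k|>R_0$ for some $k\in[n-T/h,n]$.

We choose $T$ by Lemma S5, and then $R$ by (S2) and Lemma S2. This makes $\limsup\frac1N\sum_n\mathbb P(G_n^c)$ as small as we wish, for any fixed $K$ and $\varepsilon$. Since all the matrices are bounded, it suffices to show that $H_n-\hat H(X_n)$ is uniformly small on $G_n$ when $K$ is large, $\varepsilon$ is small, and $h\to0$. On $G_n$, the position moves by $\mathcal O(h)$ per iteration.

Suppose first that (a) holds, or that (b) holds and $V''(x_n)\ge1+\varepsilon$. Every pair with endpoints among the last $K$ iterates has $p_n^\top s>0$, so $s\ne0$. For small $h$, such a pair is stored and satisfies $\|y-A(\theta_n)s\|\le\varepsilon\|s\|$. Lemma S4 gives the claim.

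Suppose next that (b) holds and $V''(x_n)<1+\varepsilon$. Let $k\le n$ be the last index with $V''(x_k)\ge1+2\varepsilon$ or $|x_k|>R_0$. It exists by condition 3. For small $h$, we have $V''\ge1$ along the path on $[k-K,k]$, and $V''\le1+3\varepsilon$ along the path on $[k-K,n]$.

The displacements are almost surely non-zero by Lemma S1. Hence, for large $K$, the worker active at $n$ replaced its whole memory during $[k-K,k]$. Any pair stored since $k-K$ has either a zero first component or an average of $V''$ in $[1,1+3\varepsilon]$. In both cases $\|y-s\|\le3\varepsilon\|s\|$. By Lemma S1, both $H_n$ and $\hat H(X_n)$ equal $I+\mathcal O(\varepsilon)$.

This proves the first assertion. For $f\in C_c^\infty$, we can now replace $H_n$ by $\hat H(X_n)$ in (S1). The function $\mathcal L_{\hat H}f$ is bounded and continuous outside the $\mu$-null set $\{p=0\}$, so $\int\mathcal L_{\hat H}f\,d\mu=0$. ∎

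## 2 Proof of Theorem 2

### 2.1 Preliminaries

For $\|p\|=1$, put $u=p_1^2$ and $w=a\,p^\top v=a-(a-1)u$. Then (5) gives
$$a\hat H_{11}=w-2u+\frac{2u}w=1+(a-1)(1-u)\Big(1-\frac{2u}w\Big).$$
For a standard Gaussian momentum, we therefore have $\mathbb E\hat H_{11}=F(a)/a$. Reflecting $p_j$ shows that $\mathbb E\hat H_{1j}=0$ for $j\ne1$. The bounds (7) follow from $w\ge1$, $\mathbb Eu=1/d$, and $\mathbb Eu^2=3/(d(d+2))$.

We introduce
$$q=\Big(\int_0^xa,\ z\Big),\qquad\zeta=\frac p\gamma,\qquad\xi=q+\zeta,\qquad G=\hat H\nabla U .$$
The difference $q-\nabla U$ is bounded, because $a-V''$ has compact support. In the variables $(\xi,\zeta)$, with $D=\nabla_\xi+\nabla_\zeta$,
$$\gamma\mathcal L_{\hat H}=-G\cdot D+\beta^{-1}D\cdot D-\gamma^2\zeta\cdot\nabla_\zeta.\tag{S3}$$
The operator has only first derivatives in $\theta$. By mollification, the stationarity identity therefore holds for smooth compactly supported functions of $(\xi,\zeta)$.

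Let $\tilde\Phi$ be $\Phi$ as a function of $q_1$. Its derivative $b=F(a)V'/a$ is continuous, and $t\,b(t)>0$ for large $|t|$. We write $\mu=\mu_{\beta,\gamma}$.

### 2.2 Exponential tightness

Fix $\Lambda\ge1$, and let $S=\|\xi\|^2+\Lambda\|\zeta\|^2$ and $f=e^{\beta\kappa S/2}$. By (S3),
$$\gamma\mathcal L_{\hat H}f=\beta\kappa f\Big[-G\cdot(\xi+\Lambda\zeta)-\gamma^2\Lambda\|\zeta\|^2+\kappa\|\xi+\Lambda\zeta\|^2+\frac{(1+\Lambda)d}\beta\Big].$$
We have $\xi+\Lambda\zeta=\nabla U+(1+\Lambda)\zeta+\mathcal O(1)$, $G\cdot\nabla U\ge c\|\nabla U\|^2$, and $\|G\|\le C\|\nabla U\|$. For small $\kappa$, the bracket is thus at most $C-cS$ once $\beta$ and $\gamma$ are large. Here $\kappa,c,C$ do not depend on $\Lambda$.

We apply stationarity to $\psi_j(f)$, where $\psi_j$ is smooth, concave, and eventually constant, with $\psi_j'\uparrow1$. Since $\mathcal L_{\hat H}\psi_j(f)\le\psi_j'(f)\mathcal L_{\hat H}f$, we obtain $\int(cS-C)f\,d\mu\le0$. Hence $\int f\,d\mu\le e^{C\beta}$.

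As $\Lambda$ is arbitrary, for all $K,\varepsilon>0$ there is $R$ such that eventually
$$\int_{\{\|\xi\|>R\}\cup\{\|\zeta\|>\varepsilon\}}(1+\|\xi\|+\|\zeta\|)^3\,d\mu\le e^{-K\beta}.\tag{S4}$$
Moreover, $\mu$ has all moments, so test functions of polynomial growth are admissible.

### 2.3 Tilted measures

Let $\varphi$ be smooth with $\varphi'$ compactly supported, and let $\nu\propto e^{\beta\varphi(\xi_1)}\mu$ be a probability measure. Since $\varphi$ is bounded, (S4) also holds for $\nu$. We claim that, under $\nu$, the variable $\xi_1$ concentrates on $\{\varphi'=b\}$.

Put $P=\sqrt\beta\,p$ and $\alpha=\sqrt\beta/\gamma$, so that $\alpha\to0$. Let $D_\varphi=\nabla_P+\alpha(\varphi'e_1+\beta^{-1}\nabla_\xi)$. Applying (S3) to $e^{\beta\varphi}f(\xi,P)$ and dividing by $\gamma^2$ gives
$$\int\big(D_\varphi\cdot D_\varphi-\alpha\,G\cdot D_\varphi-P\cdot\nabla_P\big)f\,d\nu=0.\tag{S5}$$
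For $f=\|P\|^2$, the integrand is
$$2d-2\|P\|^2+\mathcal O\big((1+\|G\|)(\alpha\|P\|+\alpha^2\|P\|^2)\big).$$
On the set in (S4), the error has a vanishing integral, because $\alpha\|P\|=\beta\|\zeta\|$. Off that set, $G$ is bounded. Therefore $\int\|P\|^2d\nu\le C$, and the laws of $(\xi,P)$ are tight.

Let $\nu_\infty$ be a limit point. By (S5), $\int(\Delta_P-P\cdot\nabla_P)f\,d\nu_\infty=0$ for $f\in C_c^\infty$. Hence, under $\nu_\infty$, $P$ is standard Gaussian and independent of $\xi$.

We next apply (S3) to a function of $\xi_1$ with derivative $e^{\beta\varphi}\psi$, where $\psi\in C_c^\infty(\mathbb R)$:
$$\int\big[(\varphi'-G_1)\psi+\beta^{-1}\psi'\big]d\nu=0 .$$
The matrix $\hat H$ depends on $p$ only through its direction, so $G_1$ is a fixed function of $(q,P)$, continuous for $P\ne0$. By (S4), it is uniformly integrable, and $q-\xi\to0$ in probability. Passing to the limit and averaging over $P$ gives $\int(\varphi'-b)\psi\,d\nu_\infty=0$ for all $\psi$. This proves the claim.

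### 2.4 Conclusion of the proof

Fix a large $R$, a point $t\in(-R,R)$, and a small $\varepsilon>0$. We choose $\varphi$ such that $|\varphi-\tilde\Phi|\le\varepsilon$ on $[-R,R]$, and $\varphi'\ne b$ outside $[t-\varepsilon,t+\varepsilon]$. For this, we let $\varphi'$ be a smooth approximation of $b-\varepsilon'\operatorname{sign}(\cdot-t)$ with $\varepsilon'$ small, and cut it off far away, where $b$ has the sign of its argument.

By the claim, $\nu(|\xi_1-t|<2\varepsilon)\to1$. Thus, eventually,
$$\int_{|\xi_1|\le R}e^{\beta\tilde\Phi(\xi_1)}d\mu\le2e^{\beta(\tilde\Phi(t)+C_R\varepsilon)}\,\mu(|\xi_1-t|<2\varepsilon).$$
The left side is at least $1/2$, which gives the large-deviation lower bound at $t$. If $t$ minimizes $\tilde\Phi$, the left side is at most $2e^{\beta C_R\varepsilon}$. Markov's inequality and (S4) then give the upper bound. By (S4), both bounds transfer from $\xi_1$ to $q_1$, and hence to $x$. ∎

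## 3 Proof of Lemma 1

### 3.1 Preliminaries

The function $g$ exists. On $[-1-3\delta,-1]$, take $g''$ to be a bump with values in $[0,\delta]$, with $g=g'=0$ at $-1$. Extend $g$ affinely to the left and cut it off on the scale $r$. Then add a similarly truncated linear function of slope $\delta$ around $I_1$.

The depths of $V$ can be prescribed by continuity, since a transition at distance $s$ from the origin gives a depth close to $s^2$. On the support of $g$ we have $\partial_xU\ge1/2$. The only critical points are therefore the two minima and the saddle at the origin.

Constants in $\mathcal O(\cdot)$ may depend on $\gamma,M,W,r$, but not on $\delta$. Constants $C$ in probability bounds may depend on $\delta$, but not on $\beta$. We write $o(1)$ for terms that vanish as $h\to0$, uniformly in the past.

Every pair satisfies $y=\bar As$, where $\bar A$ is an averaged Hessian and $0\preceq B:=(1+C_r'\delta)I-\bar A\preceq4I$. If the pair is stored, then $\|Bs\|^2\le4s^\top Bs\le4C_r'\delta\|s\|^2$. By Lemma S1,
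$$H_n=I+\mathcal O(\sqrt\delta)\quad\text{for all }n.\tag{S6}$$

We start the clock at the visit to $B_L$ and set $T=e^{\beta(3+20\eta)}$. Let $\tau$ be the first index at which $X_n$ leaves
$$\mathcal D=\{\mathcal E<1,\ x<\tfrac12,\ \|X\|>\eta\}.$$
It suffices to show that $\mathbb P(h\tau\le T)\le1/2$. With probability $1-o(1)$, all steps up to $\min(\tau,T/h)$ have length at most $h^{1/3}$.

### 3.2 An energy bound

Let $\Psi=(1-\kappa')\mathcal E+\kappa\,p\cdot\nabla U$, with $0<\kappa\ll\kappa'$ so small that $|\Psi-\mathcal E|\le\eta$ on $\{\mathcal E\le2\}$. Then $e^{-\beta\Psi}\mathcal L_He^{\beta\Psi}$ equals
$$2\gamma(1-\kappa')+\beta\Big[-\gamma\kappa'(1-\kappa')\|p\|^2-\kappa\nabla U\cdot H\nabla U+\kappa\,p\cdot\nabla^2U\,Hp+\gamma\kappa(1-2\kappa')\,p\cdot\nabla U+\gamma\kappa^2\|\nabla U\|^2\Big].$$
The bracket is at most $-c(\|p\|^2+\|\nabla U\|^2)$, which is bounded away from zero on $\mathcal D\setminus B_L$. For large $\beta$, we therefore have
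$$\mathcal L_He^{\beta\Psi}\le-e^{\beta\Psi}+Ce^{\beta(-3+2\eta)}\quad\text{on }\mathcal D.$$
We apply Lemma S3 to $e^{\beta\Psi}$, truncated outside $\{\mathcal E\le2\}$. This yields
$$\mathbb E\big[e^{\beta\mathcal E(X_n)};\,n<\tau\big]\le Ce^{\beta(-3+3\eta)}+o(1)\tag{S7}$$
uniformly in $n$. Optional stopping also gives
$$\mathbb P\big(h\tau\le T,\ \mathcal E(X_\tau)\ge1\big)\le CTe^{-\beta(4-3\eta)}+o(1).\tag{S8}$$

### 3.3 Coordinates near the saddle

For $|x|\le1$ we have $U=\frac12\theta^\top S\theta$, with $S=\mathrm{diag}(-1,1)$. A pair inside this strip has $y^\top s-\|s\|^2=-2s_1^2$. By Lemma S1, it is almost surely rejected.

Let $\bar H$ be the average of the $W$ workers' matrices. The matrix $\bar HS\bar H$ has eigenvalues $-\omega^2$ and $\omega_\perp^2$, with orthonormal eigenvectors close to $e_1$ and $e_2$. We use the subscripts $\parallel$ and $\perp$ for the components along these eigenvectors. Define $\lambda>0$ by $\lambda(\lambda+\gamma)=\omega^2$, and put
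$$\zeta=\bar H^{-1}\theta,\qquad Y=p_\parallel+(\lambda+\gamma)\zeta_\parallel .$$
In the strip, $\mathcal L_{\bar H}f(Y)=\lambda Yf'+(\gamma/\beta)f''$. It follows that
$$\mathcal L_{\bar H}\,e^{-\beta\lambda Y^2/(2\gamma)}=-\lambda\,e^{-\beta\lambda Y^2/(2\gamma)}\le0.\tag{S9}$$
Expanding the squares gives
$$Q:=\mathcal E+\frac{\lambda Y^2}{2\gamma}=\frac12\big(p_\perp^2+\omega_\perp^2\zeta_\perp^2\big)+\frac{\lambda+\gamma}{2\gamma}\big(p_\parallel+\lambda\zeta_\parallel\big)^2.\tag{S10}$$
By (S6), we have $\omega,\omega_\perp=1+\mathcal O(\sqrt\delta)$ and $\lambda=\lambda_0+\mathcal O(\sqrt\delta)$, where $\lambda_0(\lambda_0+\gamma)=1$.

### 3.4 The effect of the two bumps

Let $C_M$ be such that $\|H-I\|\le C_M\delta$ whenever all stored pairs satisfy $\|y-s\|\le2\delta\|s\|$. By Lemma S1, it depends only on $M$. Put
$$\rho=\frac1{20W(10+C_M)},\qquad t_1=\frac{10r}{\lambda_0}.$$

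Let $\mathcal G$ be the event that the noise accumulated over any window of duration at most $t_1$ in $[0,T]$ has norm at most $\Lambda\sqrt{t_1}$. By the Gaussian maximal inequality, $\mathbb P(\mathcal G^c)\le CTe^{-4\beta}$ for some $\Lambda$ that depends only on $\gamma$. Before $\tau$, the drift is bounded in terms of $\gamma$ alone. We fix $r$ so small that, on $\mathcal G$ and before $\tau$, the momentum varies by at most $\rho\lambda_0/8$ over any such window.

Let $m=\lceil\delta^2/h\rceil$. We call $j<\tau$ a *departure* if $j$ is a multiple of $m$ and the last index $i\le j$ with $x_i\le-1$ satisfies $m\le j-i<2m$.

**Claim.** *On $\mathcal G$, every departure $j$ satisfies $Q(X_j)\ge25\eta$, where $\bar H$ is taken at index $j$.*

Suppose that $Q(X_j)<25\eta=\delta_0^2/4$. Since $x_j=-1+\mathcal O(\delta^2)$, equations (S6) and (S10) give $z_j=\mathcal O(\sqrt\delta)$ and $p_j=\lambda_0e_1+\mathcal O(\sqrt\delta)$.

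The window of duration $t_1$ ending at $j$ cannot contain the initial index, at which $\|p\|\le\eta$. Apart from its first $W$ iterations, all velocities in this window are within $\rho\lambda_0/2$ of $\lambda_0e_1$. The path therefore crossed $[-1-4r,-1]$ from left to right with $|z|\le1$. Each displacement was proportional to $(1,t)$ with $|t|\le\rho$.

For these pairs, $y=(I+K)s$. Here $K_{11}$ is an average of $V''-1+zg''$, the entry $K_{21}=K_{12}$ is an average of $g'$, and $K_{22}=0$. The pair is stored exactly when $K_{11}+2tK_{21}\ge0$. There are three cases.

- *Away from $I_1\cup I_2$.* This quantity is $-2+\mathcal O(\delta)$, and nothing is stored.
- *At $I_1$.* We have $K_{21}=\delta$, and all pairs in the region $V''>1+\delta/2$ are stored. For small $h$, every worker replaces its whole memory. All stored pairs have $\|K\|\le2\delta$.
- *At $I_2$.* We have $|z-z_j|\le3\rho\delta$ and $|K_{21}|\le3\delta^2$. Up to an error of at most $9\rho\delta^2$, the quantity equals the average of $V''-\max_{I_2}V''$ plus $\delta(z_j-\delta_0)$. All stored pairs again have $\|K\|\le2\delta$.

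Let $k$ be the number of workers that store nothing at $I_2$. If $z_j>\delta_0+10\rho\delta$, then $k=0$ for small $h$. If $z_j<\delta_0-10\rho\delta$, then $k=W$. In the remaining case, we use $|2k-1|\ge1$. In all three cases,
$$|z_j-2k\delta_0|\ge\delta_0-10\rho\delta.\tag{S11}$$

Each worker's matrix now satisfies $\|H-I\|\le C_M\delta$. The second row of the secant equation $H(I+K)(1,t)^\top=(1,t)^\top$, for its newest pair, gives $|H_{21}+K_{21}|\le C_M\rho\delta+\mathcal O(\delta^2)$. Averaging over the workers and using $\delta/W=2\delta_0$, we obtain
$$|\bar H_{21}+2k\delta_0|\le C_M\rho\delta+\mathcal O(\delta^2).\tag{S12}$$

Write $\bar H=I+E$, with $E=\mathcal O(\delta)$. The matrix $ES+SE$ is diagonal, so the eigenvectors of $\bar HS\bar H$ are $e_1$ and $e_2$ up to $\mathcal O(\delta^2)$. Hence
$$\zeta_\perp=z_j-E_{21}x_j-E_{22}z_j+\mathcal O(\delta^2)=z_j+\bar H_{21}+\mathcal O(\delta^{3/2}).$$
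By (S11), (S12), and the choice of $\rho$, we have $|\zeta_\perp|\ge0.8\,\delta_0$ for small $\delta$. Then (S10) gives $Q(X_j)>\delta_0^2/4$, a contradiction. This proves the claim.

### 3.5 Conclusion of the proof

Suppose that the exit from $\mathcal D$ occurs through $x\ge\frac12$ or $\|X\|\le\eta$. Since the speed is bounded, there is then a departure $j$ after which $x>-1$ until $\tau$. Fix a departure $j$ with $Q(X_j)\ge25\eta$. We show that the conditional probability of such an exit by time $T$, without a return to $x\le-1$, is at most
$$e^{\beta(\mathcal E(X_j)-24\eta)}+o(1).\tag{S13}$$

If $Y_j\ge0$, then $\zeta_\parallel\approx-1$ gives $\mathcal E(X_j)\ge\frac12\gamma(\lambda+\gamma)\zeta_\parallel^2>24\eta$, and there is nothing to prove.

Let $Y_j<0$. The matrices are frozen after $j$. Since $\mathcal L_H$ is affine in $H$, summing over rounds of $W$ iterations allows us to replace $H_n$ by $\bar H$ in Lemma S3, at a total cost of $o(1)$.

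The exit requires reaching the set $\{\lambda Y^2/(2\gamma)\le\eta\}$. Indeed, this set contains $\{\|X\|\le\eta\}$, and $Y$ stays below a negative constant until the set is reached. Over one round, $\zeta_\parallel$ changes by
$$hW\big(Y-(\lambda+\gamma)\zeta_\parallel+\mathcal O(h^{1/3})\big).$$
So $\zeta_\parallel\le\mathcal O(h)$ until then, and consequently $x\le\mathcal O(\sqrt\delta)<\frac12$.

By (S9) and optional stopping, the set is reached with probability at most $\exp\big(\beta\eta-\beta\lambda Y_j^2/(2\gamma)\big)+o(1)$. Together with (S10), this proves (S13).

There are at most $T/\delta^2+1$ possible departures. Combining the claim, (S7), (S8), (S13), and the bound on $\mathbb P(\mathcal G^c)$, we obtain
$$\mathbb P(h\tau\le T)\le CTe^{-\beta(3+21\eta)}+o(1)=Ce^{-\beta\eta}+o(1).$$
This is at most $1/2$ for large $\beta$ and small $h$. ∎

## 4 Proof of Lemma 2

Near $x_R$ the Hessian is $I$. Hence all the workers have $H=I$ after $\mathcal O(MW)$ iterations, with probability $1-o(1)$. This persists while $x>-1$, because every pair stored there has $y=s$. The algorithm is then an Euler scheme with bounded delays for the diffusion generated by $\mathcal L_I$. By Gronwall's inequality, it converges to this diffusion on bounded time intervals.

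We use the standard lower bound for small-noise diffusions (Freidlin & Wentzell, 2012). For a $C^1$, piecewise smooth path $\theta(\cdot)$, define the action
$$\mathcal I=\frac1{4\gamma}\int\|\ddot\theta+\gamma\dot\theta+\nabla U(\theta)\|^2dt .$$
When started at $(\theta(0),\dot\theta(0))$, the diffusion stays within a given distance of $(\theta,\dot\theta)$ with probability at least $\frac12e^{-\beta\mathcal I}$ for large $\beta$. This holds uniformly over paths of bounded duration, by the Cameron–Martin formula and the inequalities of Jensen and Gronwall.

The solution of $\ddot x+\gamma\dot x+V'(x)=0$ started at rest at $x=\eta$ converges to $x_R$. We stop it inside $B_R$ and reverse time, keeping $z=0$. The action of the reversed path is $\gamma\int\dot x^2dt$, which equals its energy gain and is at most $3+10\eta$.

Cubic interpolations of unit duration join any point of $B_R$ to the start of this path, and join its end to $X'=(-\eta,0,0,0)$. They cost $\mathcal O(\eta^2)$. For large $\beta$ and small $h$, the algorithm thus reaches any fixed neighborhood of $X'$ in bounded time, with probability at least $e^{-\beta(3+12\eta)}$.

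Let $\Psi_\kappa$ be as in Lemma S2. We have $\Psi_\kappa(X')=-\eta^2/2$, while $\Psi_\kappa\ge0$ on $\{x=0\}$. We start near $X'$, where $\Psi_\kappa<-\eta^2/4$. We stop when $\Psi_\kappa\ge-\eta^2/8$, or when the process comes within $\eta/2$ of the center of $B_L$.

Until then, with probability $1-o(1)$, the process stays in a compact subset of $\{x<0\}$ on which $\|p\|+\|\nabla U\|>0$. There, $\mathcal L_{H_n}\Psi_\kappa\le-c$ for large $\beta$. The martingale part of $\Psi_\kappa(X_n)$ has variance $\mathcal O(1/\beta)$ per unit time, and $\Psi_\kappa$ is bounded below. By Lemma S3 and Doob's inequality, the process visits $B_L$ within a fixed time with probability at least $1/2$. Multiplying the two probabilities proves the lemma. ∎

## 5 Proof of Theorem 3

We use the potential (8) and $T=e^{\beta(3+20\eta)}$. We split the run into alternating periods. A left period starts at a visit to $B_L$ and ends at the next visit to $B_R$. A right period starts there and ends at the next visit to $B_L$.

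By Lemma 1, each left period lasts longer than $T$ with conditional probability at least $1/2$. Among the left periods started by iteration $N$, at most $Nh/T+1$ can be that long. The expected number of left periods started is therefore at most $2(Nh/T+1)$. The number of right periods is at most one more.

By Lemma 2, the expected number of iterations at which $B_R$ is visited during one right period is at most $(T_0/h+1)e^{\beta(3+15\eta)}$. Hence the expected fraction of such iterations has limit superior at most
$$2T_0\,e^{\beta(3+15\eta)}/T=2T_0\,e^{-5\eta\beta}.$$
An iterate within $\eta/2$ of $(\theta^\star,0)$ is a visit, except on an event of probability $o(1)$. This proves the first assertion.

By Lemma S2, the limit laws concentrate on the three critical points, with $p=0$, as $\beta\to\infty$. The mass at $\theta^\star$ vanishes, and $U\ge-3=U^\star+10\eta$ at the other two. Since $U$ is continuous and bounded below, Fatou's lemma gives the second assertion. ∎

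## 6 Technical Lemmas

We assume H1 throughout this section.

**Lemma S1.** *We have $cI\preceq H_n\preceq CI$. The L-BFGS matrix is a Lipschitz function of the normalized pairs $(s,y)/\|s\|$, and it equals $I$ if all the pairs have $y=s$. Almost surely, every pair formed after the first $4(l_{\max}+1)$ iterations has $s_1\ne0$.*

*Proof.* The normalized stored pairs lie in the compact set $\{\|s\|=1,\ \|y\|\le C,\ s^\top y\ge1\}$. Near this set, the matrix is a smooth, positive definite function of the pairs. The case $y=s$ follows from (3).

A displacement has the form $s=h\sum_iH_ip_{i-l_i}$, where the indices $i-l_i$ are positive and distinct. The matrix $H_i$ is determined by positions with index less than $i-l_i$. Consider the term with the largest $i-l_i$. Given the earlier noise, it is a non-degenerate Gaussian vector and all the other terms are fixed. ∎

The next lemma uses a cross term of the kind that is customary for kinetic equations (Mattingly et al., 2002).

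**Lemma S2.** *Let $\Psi_\kappa=\mathcal E+\kappa\,p\cdot\nabla U$, with $\kappa>0$ small. Then*
$$\mathcal L_{H_n}\Psi_\kappa\le-c(\|p\|^2+\|\nabla U\|^2)+\gamma d/\beta .$$
*For small $h$ and every $T$, we have $\sup_n\mathbb E\max_{n\le k\le n+T/h}\|X_k\|^2\le C_T$. Every limit law satisfies $\int(\|p\|^2+\|\nabla U\|^2)\,d\mu\le C/\beta$, with $C$ independent of $\beta$.*

*Proof.* We have
$$\mathcal L_H\Psi_\kappa=-\gamma\|p\|^2+\gamma d/\beta+\kappa\big(p\cdot\nabla^2U\,Hp-\nabla U\cdot H\nabla U-\gamma\,p\cdot\nabla U\big),$$
which gives the first bound.

Let $m_n=1+\max_{k\le n}\mathbb E\|X_k\|^2$. By (4), $\mathbb E\|X_n-X_{n-l_n}\|^2\le Chm_n$. The increment of $p\cdot\nabla U$ is $(p_{n+1}-p_n)\cdot\nabla U(\theta_n)$, plus a term bounded by $Ch\|p_{n+1}\|\|p_{n-l_n}\|$. Expanding $\mathcal E$ to second order, we obtain
$$\mathbb E\Psi_\kappa(X_{n+1})-\mathbb E\Psi_\kappa(X_n)\le-ch\,\mathbb E\big(\|p_n\|^2+\|\nabla U(\theta_n)\|^2\big)+h\gamma d/\beta+Ch^{3/2}m_n .$$
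Up to additive constants, both $\Psi_\kappa$ and $\|p\|^2+\|\nabla U\|^2$ are comparable to $\|X\|^2$. Induction therefore bounds $m_n$ for small $h$. The maximal bound follows from the inequalities of Gronwall and Doob. Summing the display gives the last assertion. ∎

**Lemma S3.** *If $f$ has bounded derivatives of orders one to three, then*
$$\mathbb E[f(X_{n+1})\mid X_0,\dots,X_n]=f(X_n)+h\mathcal L_{H_n}f(X_n)+R_n,$$
*where $|R_n|\le Ch\|X_n-X_{n-l_n}\|+Ch^{3/2}(1+\|X_{n-l_n}\|^2)$. In particular, $\mathbb E|R_n|\le Ch^{3/2}$.*

*Proof.* Apply Taylor's formula, and note that the drift in (4) is Lipschitz in $X_{n-l_n}$ for fixed $H_n$. ∎

**Lemma S4.** *Let $A$ be symmetric with spectrum in $[m,L]$, where $1\le m\le L<2m$, and let $1/R\le\|p\|\le R$. Suppose that $\|p_k-p\|\le\varepsilon$ for $n-2K\le k\le n$. Suppose also that every pair with endpoints in $[n-K,n]$ is stored and satisfies $\|y-As\|\le\varepsilon\|s\|$. Then $H_n$ converges to the matrix (5), uniformly, as $K\to\infty$ and $\varepsilon\to0$.*

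*Proof.* Let $\|\cdot\|_A$ be the norm induced by $A$. If $y=As$, the update $H^+$ in (3) satisfies the classical identity (see Dennis & Moré, 1977)
$$I-H^+A=\Pi(I-HA)\Pi,\qquad\Pi=I-\frac{ss^\top A}{s^\top As},$$
where $\Pi$ is an $A$-orthogonal projection. The scaling $c$ lies in $[1/L,1/m]$. Exact pairs therefore give
$$\|I-HA\|_A\le\|I-cA\|_A\le L/m-1<1 .$$

Put $\bar l=l_{\max}+1$, and let $n-K+(M+3)\bar l\le k\le n$. All the pairs that define $H_k$ lie in the window. By Lemma S1, $\|I-H_kA\|_A\le\varrho$ for some fixed $\varrho<1$ when $\varepsilon$ is small.

Let $v=A^{-1}p$ and $e_i=H_ip-v$. After rescaling, the newest displacement is $s=v+\bar e+\mathcal O(\varepsilon)$, where $\bar e$ is an average of vectors $e_i$ with $k-3\bar l\le i<k$. The secant equation gives $H_kAs=s+\mathcal O(\varepsilon)$. Hence
$$e_k=(I-H_kA)\bar e+\mathcal O(\varepsilon),\qquad\|e_k\|_A\le\varrho\max_{k-3\bar l\le i<k}\|e_i\|_A+C\varepsilon .$$
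The errors thus decay geometrically to $\mathcal O(\varepsilon)$. After rescaling, all the pairs that define $H_n$ converge to $(v,p)$. Repeating (3) with the same pair has no further effect, so the limit is (5). ∎

**Lemma S5.** *Let $x$ be the first coordinate of $\theta$. For every $R_0$,*
$$\lim_{T\to\infty}\limsup_{h\to0}\ \sup_n\ \mathbb P\big(|x_k|\le R_0\text{ for all }n\le k\le n+T/h\big)=0 .$$

*Proof.* Consider a block of duration $t_0\le1$, at whose start the last $l_{\max}+1$ iterates have norm at most $R$, where $R\ge1$. With probability at least $\pi=\pi(\Lambda,t_0)>0$, uniformly in $h$, the accumulated noise stays within distance $1$ of $t\mapsto\Lambda te_1$.

On this event, Gronwall's inequality gives $\|X\|\le C(R+\Lambda t_0)$, and hence $p=\Lambda te_1+\mathcal O(R+\Lambda t_0^2)$. Since $e_1^\top H_ke_1\ge c$, for small $h$ the coordinate $x$ increases by at least
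$$c\Lambda t_0^2-Ct_0(R+\Lambda t_0^2).$$
This exceeds $2R_0$ if we take $t_0$ small and then $\Lambda$ large.

Now consider $J$ consecutive blocks. By Lemma S2 and Markov's inequality, at least half of them start as required, except with probability $C/R^2$. The probability in the statement is therefore at most $C/R^2+(1-\pi)^{J/2}$. We let $J\to\infty$, and then $R\to\infty$. ∎
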